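# Comparing the Controllable State Sets of Fuzzy Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— A fuzzy state feedback controller enables events to arbitrary degrees, so a max-min automaton with finitely many open-loop states may have infinitely many controllable sets of fuzzy states. We ask whether two such systems can be compared: is every finite set that is controllable for the first also controllable for the second? We first prove that this problem is decidable for systems with rational data. We then show that it is Ackermann-complete, and hence has no primitive recursive algorithm, even when the two systems share one crisp deterministic automaton with five events and differ only in which events are controllable. Our method also decides whether event feedback can realize, in a given system, a finite set that state feedback cannot. Finally, we prove that the comparison is undecidable when both systems use event feedback.

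## I. INTRODUCTION

IN the Ramadge–Wonham theory of discrete event systems (DESs), a controller disables events on the basis of either the past event string [13] or the current state [14]. A designer who must choose between two plants, or between two placements of actuators in one plant, would like to know whether one choice can meet every specification that the other can. For state specifications of a finite crisp plant under crisp control, enumeration answers this question.

Lin and Ying [9] introduced fuzzy DESs to model vague states and transitions. Event feedback for these systems was developed by Cao and Ying [1] and by Qiu [12]. State feedback was studied by Cao, Ying, and Chen [2], and later by Lin and Ying [10]. In the model of [2], partially enabling an event truncates the next fuzzy state, so control creates states that the open-loop system does not have. That paper characterizes the controllable sets, which are the exact reachable sets of closed-loop systems. It also gives a sufficient condition for the states visited under event feedback to form a controllable set.

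These results treat one specification at a time. Here we consider the family of all finite controllable sets of a plant, and ask when one such family is contained in another. To our knowledge, this question has not been studied. For max-min plants with rational data, we obtain three results.

1. Inclusion is decidable. So is the question whether event feedback and state feedback realize the same finite sets in a given plant.
2. Inclusion is Ackermann-complete, already for two choices of controllable events in one crisp automaton.
3. Inclusion between the families of finite sets realized by event feedback is undecidable, already for crisp automata.

The reason that finite automata lead to such problems is that a state feedback controller chooses only one successor for each state and event. Each of these choices can produce one further state of the specification. When a specification is read in order of decreasing membership grades, the unused choices therefore behave like tokens in a Petri net.

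This observation alone gives no algorithm, since language inclusion is undecidable even for nets with one counter [6]. The closest positive result is due to Czerwiński and Hofman [3], who prove Ackermann-completeness when the right-hand net has boundedly many accepting runs on each word. A specification, however, may have arbitrarily many realizations. Our main step is a normal form that confines the constraints coming from cycles to boundedly many recognizable positions and leaves a matching problem elsewhere. We then complement and intersect, as in [3].

Section II fixes the models, and Section III encodes sets of fuzzy states as words. The normal form is given in Section IV. Sections V and VI contain the upper and lower bounds, Section VII treats event feedback, and Section VIII concludes. The proofs are collected in the Appendix.

## II. BACKGROUND

### A. Plants and Feedback

We use the model of [2], omitting tildes. A *fuzzy state* is a nonzero row vector $q\in[0,1]^n$. Its *height* is its largest entry. We write $\circ$ for the max-min product and $\alpha\cdot q$ for the vector with entries $\min(\alpha,q_i)$.

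A *plant* $G$ consists of an initial fuzzy state $q_0$, a finite set $E$ of events, each represented by an $n\times n$ matrix over $[0,1]$, and an uncontrollable degree $u(a)\in[0,1]$ for each $a\in E$. In decision problems, these data are rational and the plants being compared have the same $n$.

A *fuzzy state feedback controller* chooses degrees $f(q)(a)\in[u(a),1]$. The event $a$ then takes $q$ to $f(q)(a)\cdot(q\circ a)$, provided that this vector is nonzero. The set of states reachable from $q_0$ is denoted by $R(G^f)$.

A *fuzzy supervisor* chooses degrees $F(s)(a)\in[u(a),1]$ for strings $s\in E^*$. It visits the nonzero vectors among
$$x(\epsilon)=q_0,\qquad x(sa)=F(s)(a)\cdot(x(s)\circ a).$$
If $\mathcal K$ is its closed-loop fuzzy language, then $x(s)=\mathcal K(s)\cdot(q_0\circ s)$. The visited set is thus the set $R(\mathcal K)$ of [2, Section VI].

*Definition 1:* $\mathrm{SF}(G)$ is the family of finite sets of the form $R(G^f)$, and $\mathrm{EF}(G)$ is the family of finite sets that are the visited set of some fuzzy supervisor.

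By [2, Theorem 2], $\mathrm{SF}(G)$ consists of the nonempty finite controllable sets. A supervisor can compute the current state, so $\mathrm{SF}(G)\subseteq\mathrm{EF}(G)$.

### B. Vector Addition Systems

A *vector addition system with states* (VASS) is a nondeterministic finite automaton, possibly with $\epsilon$-transitions, equipped with finitely many counters. Each transition adds a fixed integer vector to the counters, which must remain nonnegative. A word is accepted if it labels a run from the initial state to a final state that starts and ends with all counters zero. These languages include the regular languages and are effectively closed under union and intersection.

The class ACKERMANN consists of the problems solvable in time $A(p(N))$ on inputs of size $N$, where $A$ is the Ackermann function and $p$ is primitive recursive. It is closed under complement and primitive recursive reductions, and its complete problems are not primitive recursive [16]. We use the theorem that VASS reachability, equivalently nonemptiness of the languages above, belongs to ACKERMANN [8] and is ACKERMANN-hard [4], [7].

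## III. WORDS OF FUZZY STATE SETS

Fix a finite set $D\subseteq[0,1]$ containing $0$, $1$, and all entries and uncontrollable degrees of the plants under consideration. A fuzzy state is *standard* if each of its entries belongs to $D$ or equals its height. Put
$$O(q,a)=\{\alpha\cdot(q\circ a):u(a)\le\alpha\le1\}\setminus\{0\}.$$
A finite set $P$ of standard states is *admissible* if $q_0\in P$, no state of $P$ is higher than $q_0$, and $O(q,a)\cap P\ne\emptyset$ whenever $q\in P$, $u(a)>0$, and $q\circ a\ne0$. The last condition is the controllable invariance of [2]. The first part of the next lemma restates [2, Theorem 2] in the form that we need.

*Lemma 1:*

1) $P\in\mathrm{SF}(G)$ if and only if $P$ is admissible and the states $p\in P\setminus\{q_0\}$ can be assigned distinct pairs $(q,a)\in P\times E$, with $p\in O(q,a)$, so that the *parent map* $p\mapsto q$ has no cycle.
2) $P\in\mathrm{EF}(G)$ if and only if $P$ is admissible and there are a finite prefix-closed set $U\subseteq E^*$ and a surjection $x:U\to P$ such that $x(\epsilon)=q_0$ and $x(sa)\in O(x(s),a)$ for all $sa\in U$.

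*Proof:* See Appendix I. ∎

*Example 1:* Let $q_0=[1,0]$, let $u(a)=u(b)=0$, and let
$$a=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad b=\begin{bmatrix}0&1\\0&0\end{bmatrix}.$$
Consider a finite set $P\ni q_0$ of states of the forms $[h,0]$ and $[0,h]$. It is controllable exactly when, above every threshold, it has at least as many states of the first form as of the second. Thus $\{[1,0],[0,0.6],[0,0.3]\}$ is not controllable. Adding $[0.5,0]$ makes it controllable, whereas adding $[0.2,0]$ does not. All these sets belong to $\mathrm{EF}(G)$, since a supervisor can act differently after each string $a^j$.

Only the relative order of the heights matters in this example. To express this in general, partition $(0,1]$ into *zones*: the singletons of $D\setminus\{0\}$ and the open intervals between consecutive points of $D$. The *type* of a standard state consists of the zone of its height and the vector obtained by replacing its largest entries by a symbol $*$. There are finitely many types. We write $v[h]$ for the state of type $v$ and height $h$, where $h$ lies in the zone of $v$.

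An *arc* is a pair $g=(v,a)$ with $v[h]\circ a\ne0$, a condition that does not depend on $h$. Its *tail* is $v$.

*Lemma 2:* One can classify each arc $g=(v,a)$ as *rigid* or *flexible*, and compute a set $T(g)$ of types, called its *targets*, so that the following hold for every $h$ in the zone of $v$.

1) $T(g)$ has at most one type in each zone.
2) If $g$ is rigid, then $u(a)>0$, $T(g)=\{v'\}$ for some $v'$ in the zone of $v$, and $O(v[h],a)=\{v'[h]\}$.
3) If $g$ is flexible, then $O(v[h],a)=\{v'[h']:v'\in T(g),\ h'\le h\}$.

*Proof:* See Appendix I. ∎

If $g$ has a target in the zone of its tail, we call that target its *head*.

Let $P$ be a finite set of standard states with heights $h_1>\dots>h_k$. Its *word* is $S_1\cdots S_k$, where the letter $S_i$ is the set of types present at height $h_i$. A word arises in this way exactly when each letter is a nonempty set of types of one zone, the zones do not increase, and no singleton zone is repeated.

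By Lemmas 1 and 2, admissibility and membership in $\mathrm{SF}(G)$ or $\mathrm{EF}(G)$ depend only on the word. From now on, we regard both families as languages over a finite alphabet.

The admissible words form a regular language. An automaton only has to check individual letters, remember the current zone, and remember the flexible arcs of positive uncontrollable degree that still await a target. In an admissible word, every letter is closed under rigid arcs. The type $v_0$ of $q_0$ has a singleton zone and occurs only in $S_1$.

## IV. A NORMAL FORM FOR STATE FEEDBACK

Fix an admissible word $w=S_1\cdots S_k$. A *labeling* $\lambda$ assigns to each position $i$ and each $v\in S_i\setminus\{v_0\}$ an arc $\lambda_i(v)$ that has $v$ as a target. An arc is *used at $i$* if it is a value of $\lambda_i$. By Lemma 2, it is used at most once there. The *stock* of a flexible arc $g$ is
$$\mathrm{st}_g(i)=\#\{j\le i:\mathrm{tail}(g)\in S_j\}-\#\{j\le i:g\text{ is used at }j\}.$$

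Nonnegative stocks do not suffice for controllability, because states on a cycle might justify one another without being reachable. By a *cycle* we mean a simple directed cycle, possibly a loop, of arcs directed from tail to head. Every cycle lies in one zone. We say that $\lambda_i$ *contains* a cycle $Z$ if $\lambda_i(\mathrm{head}(g))=g$ for all $g\in Z$.

A flexible arc is *released at $i$* if its tail lies in $S_i$ and it is not used at $i$. Let $\rho(Z)$ be the first position at which an arc of $Z$ is released, or $k+1$ if there is none.

*Definition 2:* A labeling is *sound* if it satisfies the following conditions.

- (S1) Every rigid arc used at $i$ has its tail in $S_i$.
- (S2) All stocks are nonnegative.
- (S3) If $\lambda_i$ contains $Z$, then $\rho(Z)<i$.

*Lemma 3:* An admissible word belongs to $\mathrm{SF}(G)$ if and only if it has a sound labeling.

*Proof:* See Appendix I. ∎

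Thus one release frees a cycle permanently. This is a variant of the Petri net fact that a marked trap stays marked (see, e.g., [11]). The next lemma shows that first releases can be made early. A *jump* from a position $j\ge0$ leads to the first occurrence after $j$ of some letter. Let $m$ be the number of flexible arcs.

*Lemma 4:* If $w$ has a sound labeling, then it has one for which all values $\rho(Z)\le k$ lie in a sequence of at most $3m$ consecutive jumps starting from $0$.

*Proof:* See Appendix I. ∎

We record the labels at these positions in a finite object.

*Definition 3:* A *scheme* is a sequence $(A_1,\mu_1),\dots,(A_r,\mu_r)$, with $0\le r\le3m$, in which $A_s$ is a letter and $\mu_s$ labels that letter subject to (S1). For $0\le s\le r$, let $H_s$ be the union of the cycles none of whose arcs is released by any of the first $s$ pairs. We require that $\mu_s$ contain no cycle of $H_{s-1}$.

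A plant has finitely many schemes. Each $H_s$ is a disjoint union of strongly connected graphs, which we call its *components*.

Suppose that $A_1\cdots A_r$ is a subsequence of $w$. Let $t_1<\dots<t_r$ be its leftmost embedding, and put $t_0=0$ and $t_{r+1}=k+1$. The scheme *applies* to $w$ if this embedding exists and, whenever $t_s<i<t_{s+1}$, every component of $H_s$ that meets $S_i$ lies inside $S_i$. In that case we define *supplies*, which are flexible arcs, and *demands*, which are sets of flexible arcs.

- At $i=t_s$, every flexible arc with tail in $S_i$ is a supply. Every flexible value $g$ of $\mu_s$ gives a demand $\{g\}$.
- At $t_s<i<t_{s+1}$, every flexible arc outside $H_s$ with tail in $S_i$ is a supply. Divide $S_i$ into *blocks*: the components of $H_s$ inside it and the remaining single types. A block is *free* if it contains $v_0$, or the head of a rigid arc outside $H_s$ whose tail is in $S_i$. Every other block gives one demand, consisting of all flexible arcs outside $H_s$ that have a target in the block.

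A demand $X$ at position $i$ may be matched to a supply $g\in X$ at any position $j\le i$.

*Proposition 1:* An admissible word belongs to $\mathrm{SF}(G)$ if and only if, for some scheme that applies to it, all demands can be matched to distinct supplies.

*Proof:* See Appendix I. ∎

## V. DECIDABILITY OF THE COMPARISON

By Hall's theorem [5], the failure of a matching is witnessed by one inequality. Proposition 1 therefore lets us certify that an admissible set is not controllable with at most one inequality per scheme, however large the set is.

*Proposition 2:* Given $G$ and $D$, one can construct in elementary time VASSs accepting $\mathrm{SF}(G)$, the complement of $\mathrm{SF}(G)$, and $\mathrm{EF}(G)$.

*Proof:* See Appendix I. ∎

*Theorem 1:* For max-min plants $G_1,G_2$ with rational data, each of the inclusions
$$\mathrm{SF}(G_1)\subseteq\mathrm{SF}(G_2),\qquad \mathrm{EF}(G_1)\subseteq\mathrm{SF}(G_2)$$
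is decidable in ACKERMANN.

*Proof:* See Appendix I. ∎

We may apply the first test in both directions, or the second with $G_1=G_2$.

*Corollary 1:* For such plants, it is decidable whether two plants have the same finite controllable sets. It is also decidable whether, in a given plant, $R(\mathcal K)$ is controllable for every controllable fuzzy language $\mathcal K$ for which it is finite.

## VI. HARDNESS OF THE COMPARISON

Call a plant *crisp* if its initial state is a unit vector, each event is a $0$–$1$ matrix with at most one $1$ in each row, and each event is either controllable ($u=0$) or uncontrollable ($u=1$). This is an ordinary deterministic automaton. Its controllers remain fuzzy.

*Theorem 2:* Deciding $\mathrm{SF}(G_1)\subseteq\mathrm{SF}(G_2)$ is ACKERMANN-complete. It remains so for crisp plants that share one automaton with events $r_0,r_1,c,b_1,b_2$, where the controllable events of $G_l$ are $c$ and $b_l$.

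*Proof:* See Appendix I. ∎

As in [3, Lemma 3.1], we detect the zero configuration of a net through the sum of its counters. The additional difficulty is that a specification may contain any combination of the plant's states at one height, whether or not it describes a step of the net. We arrange that every incorrect combination benefits $G_2$.

*Corollary 2:* For the plants of Theorem 2, the least size of a set in $\mathrm{SF}(G_1)\setminus\mathrm{SF}(G_2)$, when one exists, has no primitive recursive bound in the number of crisp states.

Indeed, such a bound would allow a primitive recursive search through all candidate words, each tested by Lemma 1.

*Remark 1:* The corresponding question for fuzzy *languages* over one crisp automaton is easy. Inclusion holds exactly when every event that can occur and is controllable in $G_1$ is controllable in $G_2$. Sufficiency is immediate, and otherwise disabling an offending event gives a separating language.

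## VII. COMPARISON UNDER EVENT FEEDBACK

A supervisor makes a separate choice after each string, so the relevant quantity is now the number of strings leading to a state. Call a word *reduced* if it has no two equal adjacent letters. Let $\mathrm{Red}(w)$ be the set of reduced subsequences of $w$, including $\epsilon$. For matrices $B_a$, write $B_\pi$ for their ordinary product along a word $\pi$.

*Lemma 5:* Suppose that we are given an alphabet $\Sigma$, a row vector $\alpha\in\mathbb Z^d$, matrices $B_a\in\mathbb N^{d\times d}$ for $a\in\Sigma$, and a nonzero column vector $\varphi\in\mathbb N^d$ with $\alpha\varphi\ge0$. It is undecidable whether
$$\Phi(w):=\sum_{\pi\in\mathrm{Red}(w)}\alpha B_\pi\varphi\ \ge\ 0\qquad\text{for all }w\in\Sigma^*.$$

*Proof:* See Appendix I. ∎

The proof follows the idea of Seki [17], who reduced Hilbert's tenth problem to inequalities between numbers of subword occurrences. Here each subsequence is counted only once. To turn $\Phi$ into a pair of plants, we remove negative coefficients by adding a dominating geometric term, a standard device for rational series [15].

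*Theorem 3:* The inclusion $\mathrm{EF}(G_1)\subseteq\mathrm{EF}(G_2)$ is undecidable. This holds for crisp plants with two uncontrollable events and one controllable event that differ only in the matrix of the controllable event.

*Proof:* See Appendix I. ∎

## VIII. CONCLUSION

We have compared fuzzy DESs by the finite state sets that they can realize. Inclusion is Ackermann-complete under state feedback and undecidable under event feedback. Both lower bounds hold for crisp automata, so they are caused by the graded control mechanism alone.

Three questions are not settled here. Our lower bounds concern inclusion, and the equality problems of Corollary 1 may be easier. We have not decided the remaining mixed inclusion $\mathrm{SF}(G_1)\subseteq\mathrm{EF}(G_2)$. Finally, our encoding does not cover infinite controllable sets.

## APPENDIX I
## PROOFS

*Proof of Lemma 1:* Every closed-loop state has the form $\alpha\cdot(q_0\circ s)$, where $q_0\circ s\in D^n$. It is therefore standard and no higher than $q_0$. If $u(a)>0$ and $q\circ a\ne0$, the closed-loop successor of $q$ under $a$ is nonzero. Hence all members of both families are admissible. For necessity in 1), take a spanning tree of the closed-loop system rooted at $q_0$. For necessity in 2), take one string for each state, together with all prefixes.

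Conversely, define a default degree for each $(q,a)\in P\times E$. If $u(a)>0$ and $q\circ a\ne0$, choose a degree that leads into $P$. Otherwise choose $u(a)$, which leads to the zero vector. Use the degrees prescribed by the assigned pairs in 1), or by $x$ in 2), and the default degrees elsewhere on $P$. The closed-loop system stays in $P$ and reaches all of it. ∎

*Proof of Lemma 2:* The order relations between $h$ and the points of $D$ are constant on a zone. Hence each entry of $v[h]\circ a$ either equals $h$ throughout the zone of $v$, or is a fixed element of $D$ below that zone.

Suppose that some entry equals $h$, so that $v[h]\circ a=v'[h]$ for a fixed type $v'$. If $u(a)\ge h$, then $O(v[h],a)=\{v'[h]\}$, and we call $g$ rigid. We call all other arcs flexible. If $u(a)<h$, then $O(v[h],a)$ consists of the states $h'\cdot v'[h]$ with $h'>0$ and $u(a)\le h'\le h$.

If no entry equals $h$, then $v[h]\circ a$ is a fixed vector $q\in D^n$ of height $d<h$. Now $O(v[h],a)$ consists of the states $h'\cdot q$ with $h'>0$ and $\min(u(a),d)\le h'\le d$.

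In both flexible cases the listed state has height $h'$. Its type, and all conditions on $h'$ other than $h'\le h$, depend only on $g$ and the zone of $h'$. Let $T(g)$ be the set of types so obtained. ∎

*Proof of Lemma 3:* Given an assignment as in Lemma 1, label each state by the arc of its assigned pair. Lemma 2 and the distinctness of the pairs give (S1) and (S2).

Suppose that $\lambda_i$ contains $Z$ and $\rho(Z)\ge i$. Each flexible $g\in Z$ was used at every earlier occurrence of its tail, so $\mathrm{st}_g(i-1)=0$. All pairs corresponding to $g$ at positions before $i$ have thus been assigned to states before $i$. Consequently, the parent of the head of $g$ at position $i$ is the tail of $g$ at position $i$. The same holds for rigid arcs. This gives a cycle of the parent map, which is impossible. Hence (S3) holds.

Conversely, let $\lambda$ be sound. Assign the $j$th use of a flexible arc to the $j$th occurrence of its tail, and a use of a rigid arc to its tail at the same position. By (S1), (S2), and Lemma 2, this assigns valid and distinct pairs.

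A parent is never at a later position than its child. So a cycle of the parent map lies at one position $i$. It yields a cycle $Z$ contained in $\lambda_i$, all of whose flexible arcs have zero stock at $i-1$. By (S3), $\rho(Z)<i$.

At $\rho(Z)$, some arc of $Z$ has positive stock. Hence there is a position $j$, with $\rho(Z)<j<i$, at which the total stock of $Z$ falls to zero. This position lies in the zone of $Z$. An arc whose stock falls at $j$ has its head in $S_j$ and its tail outside $S_j$. Some other arc of $Z$ must then have its tail in $S_j$ and its head outside. That arc is flexible, because $S_j$ is closed under rigid arcs, and it is not used at $j$. Its stock at $j$ is positive, a contradiction. Lemma 1 now applies. ∎

The next two proofs use the following observation.

*Lemma 6:* Let $\lambda$ be sound, and let $H$ be a union of cycles none of whose arcs is released before $\tau$.

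1) If $j<\tau$ and a component of $H$ meets $S_j$, then it lies inside $S_j$ and all its flexible arcs are used at $j$.
2) An arc of $H$ used at a position $j\le\tau$ is the label of its head.

*Proof:* An arc of $H$ leaving $S_j$ would be flexible and released at $j$. Strong connectivity gives the first assertion of 1), and the absence of releases gives the second.

For 2), the tail of the arc lies in $S_j$. This follows from (S1) if the arc is rigid, and from (S2) if it is flexible, since its stock at $j-1$ is zero. Its only target in that zone is its head. ∎

*Proof of Lemma 4:* Choose a sound labeling $\lambda$ that minimizes $\sum_Z\rho(Z)$. Every value $\rho(Z)\le k$ is the first release position of some flexible arc, so there are at most $m$ such values. Let $\tau$ be one of them, and let $\sigma$ be the preceding value, or $0$ if there is none. It suffices to show that $\tau$ is reached from $\sigma$ in at most three jumps. Suppose that it is not.

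Let $H$ be the union of the cycles with $\rho(Z)\ge\tau$. No arc of $H$ is released before $\tau$. Thus every cycle in $H$ has $\rho\ge\tau$, and every other cycle has $\rho\le\sigma$. Choose an arc $e\in H$ released at $\tau$, and let $C$ be its component.

Let $i_0$ be the first occurrence of the letter $S_\tau$ after $\sigma$. Then $i_0<\tau$, and Lemma 6 shows that $C$ lies inside $S_{i_0}=S_\tau$. All positions from $i_0$ to $\tau$ have the same zone. This zone is not a singleton, so $v_0\notin C$.

By (S3), the arcs of $C$ used at $\tau$ form a forest of rooted trees on the vertices of $C$. Let $B$ be the vertex set of the tree containing the head of $e$. Let $v$ be its root, and put $g=\lambda_\tau(v)$. By part 2) of Lemma 6, $g\notin H$. We define a position $i$ and a labeling $\lambda'$ in two cases.

*Case 1: $g$ is used at some $i$ with $i_0\le i<\tau$.* Then $\lambda_i(v)=g$, so $C$ lies inside $S_i$. Replace $\lambda_i$ on $B$ by $\lambda_\tau$, and change nothing else.

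*Case 2: $g$ is not used at these positions.* Let $j$ be the first position in $(i_0,\tau]$ containing the tail of $g$, or put $j=i_0$ if there is none. As $j$ is reached from $\sigma$ in at most two jumps, $j<\tau$. Let $i$ be the first occurrence of $S_\tau$ after $j$. It is reached in at most three jumps, so $i<\tau$. Exchange the restrictions of $\lambda_i$ and $\lambda_\tau$ to $B$.

We verify that $\lambda'$ is sound and has a smaller sum.

*Condition (S1).* In Case 1, the new labels are arcs of $C$, whose tails lie in $S_i$. In Case 2, the two letters are equal.

*Condition (S2).* By Lemma 6, every flexible arc of $C$ is already used by $\lambda_i$. Hence no stock decreases in Case 1. In Case 2, stocks change only on $[i,\tau)$. The only one that can decrease is that of $g$, if $g$ is flexible, and it decreases by one.

The old stock of $g$ is positive on $[i,\tau)$. If $j>i_0$, it is positive at $j$ and does not fall before $\tau$. If $j=i_0$, it is constant on $[i_0,\tau)$ and falls by one at $\tau$.

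*Release positions.* Nothing changes up to $\sigma$, so cycles not contained in $H$ keep their values of $\rho$. The only release of an arc of $H$ that can be lost is a release at $\tau$ in Case 2. The head of such an arc lies in $B$, and $\lambda'$ releases the arc at $i$ instead. Hence no $\rho(Z)$ increases.

In both cases, $\lambda'_i(\mathrm{head}(e))=\lambda_\tau(\mathrm{head}(e))\ne e$. So $e$ is now released at $i<\tau$, and the sum decreases.

*Condition (S3).* Since no $\rho(Z)$ increases and $i>\sigma$, we only need to exclude cycles of $C$ at the modified positions.

Suppose that $\lambda'_i$ contains such a cycle. If it meets $B$, following its labels backwards leads to $v$, whose label is outside $C$. So it avoids $B$ and is contained in $\lambda_i$, contrary to (S3).

Suppose, in Case 2, that $\lambda'_\tau$ contains such a cycle. If it has a vertex outside $B$, following its labels backwards leads to the root of another tree of the forest, whose label is outside $C$. So it lies in $B$ and is again contained in $\lambda_i$, contrary to (S3).

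Thus $\lambda'$ contradicts the choice of $\lambda$. ∎

*Proof of Proposition 1:* Let $w\in\mathrm{SF}(G)$. Take the labeling and the jump positions $t_1,\dots,t_r$ given by Lemmas 3 and 4, and put $(A_s,\mu_s)=(S_{t_s},\lambda_{t_s})$. These positions are the leftmost embedding of $A_1\cdots A_r$. They include all values $\rho(Z)\le k$, so no arc of $H_s$ is released before $t_{s+1}$. By (S3) we have a scheme, and by Lemma 6 it applies to $w$.

Consider a nonfree block at a position $t_s<i<t_{s+1}$. Some vertex in it has a label outside $H_s$. Otherwise, part 2) of Lemma 6 would give a cycle of $H_s$ contained in $\lambda_i$. This label is flexible because the block is not free, and we assign it to the demand of the block. At the positions $t_s$, assign to each demand its only arc.

An occurrence of the tail of a flexible arc $g$ fails to give a supply only if $t_s<i<t_{s+1}$ and $g\in H_s$. At such a position, $g$ is used by $\lambda$ but is assigned to no demand. Hence (S2) implies that every prefix has at least as many supplies of $g$ as demands assigned to $g$. Match them in order.

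Conversely, suppose that a scheme applies and a matching exists. Put $\lambda_{t_s}=\mu_s$. At any other position, choose an entry in each block. In a free block, take $v_0$ or the head of the rigid arc that makes it free. In any other block, take the target of the matched arc. Label each entry other than $v_0$ by that arc. Label the rest of the block by a spanning tree of its component, directed away from the entry.

Condition (S1) is clear. Each use of a flexible tree arc is covered by the occurrence of its tail at the same position, which is not a supply. All other flexible uses are covered by the matching. This gives (S2). For $t_s<i\le t_{s+1}$, the map $\lambda_i$ contains no cycle of $H_s$, while every other cycle has an arc released by position $t_s$. This gives (S3), and Lemma 3 completes the proof. ∎

*Proof of Proposition 2:* Fix a scheme. A finite automaton can follow its leftmost embedding, check that it applies, and determine the supplies and demands at each position.

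To accept $\mathrm{SF}(G)$, check admissibility, guess a scheme that applies, and keep one counter per flexible arc. At each position, first add the supplies. Then, for each demand, decrement the counter of one of its arcs. Empty the counters at the end. Proposition 1 proves correctness.

We turn to the complement. By Hall's theorem, the matching for a scheme fails exactly when some collection of demands has fewer available supplies than members. This is equivalent to the existence of sets $\Theta_1\supseteq\dots\supseteq\Theta_k$ of flexible arcs such that
$$\sum_{i=1}^k\#\{\text{demands }X\text{ at }i:X\subseteq\Theta_i\}>\sum_{i=1}^k\#\{\text{supplies }g\text{ at }i:g\in\Theta_i\}.\tag{1}$$
Indeed, the demands counted on the left can use only the supplies counted on the right. Conversely, given a violating collection, let $\Theta_i$ be the union of its demands at positions $\ge i$.

A VASS can guess the sets $\Theta_i$ and accumulate the two sides of (1) in two counters. At the end, it decrements both counters together some number of times, and then the first alone at least once. It can finish with both counters zero exactly when (1) holds.

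Take the union of this language with the regular language of words to which the scheme does not apply. Intersect over all schemes, and add the inadmissible words. By Proposition 1, the result is the complement of $\mathrm{SF}(G)$.

Finally, consider $\mathrm{EF}(G)$. For a flexible arc $g$, let $N(v,g)\in\mathbb N\cup\{\infty\}$ be the number of walks of rigid arcs, possibly empty, from $v$ to the tail of $g$. A *visit* to $v$ marks every type reachable from $v$ by rigid arcs, and adds to each counter $g$ some finite number not exceeding $N(v,g)$. Infinite bounds are implemented by loops.

The VASS checks admissibility and begins with one visit to $v_0$. At position $i$, it may repeatedly decrement a counter $g$ that has a target $v\in S_i$ and then visit $v$. It may leave the position, erasing the marks, once all of $S_i$ is marked. It empties the counters at the end.

Given a tree $U$ as in Lemma 1, cut it at its flexible edges. Each piece lies at one position and consists of distinct rigid walks from the type of its root. Processing the pieces by position, with ancestors first, gives an accepting run. Conversely, each visit of an accepting run is realized by a finite piece that reaches every marked type and has enough nodes for the increments made. A decrement of $g$ attaches the next piece to a node, at the same or an earlier position, whose $g$-edge is still unused. This builds the required tree.

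The number of types is at most exponential in the input size, and the number of schemes is at most doubly exponential. All three constructions therefore take elementary time. ∎

*Proof of Theorem 1:* Use one set $D$ for both plants. By Proposition 2, we can construct in elementary time a VASS for the intersection of the left-hand family with the complement of $\mathrm{SF}(G_2)$. The inclusion holds exactly when its language is empty, which is decidable in ACKERMANN [8]. ∎

For the lower bounds, we describe plants by directed multigraphs with an initial vertex $\iota$, treating each edge as a separate event. Closed-loop states are then pairs consisting of a vertex and a height. We call the set of vertices at one height a *level*, and number the levels downwards from height $1$. An uncontrollable edge stays in its level. A controllable edge may lead to the same or any later level, or be disabled.

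The number of events can be reduced afterwards. Replace each vertex that has outgoing edges by a binary tree rooted at it, with one leaf carrying each of these edges. Label the tree edges by two uncontrollable events $r_0,r_1$. The original edges now leave distinct vertices, so edges of equal uncontrollable degree may share an event. A tree vertex is reached at a given height exactly when its root is, and the control choices correspond one to one. When two graphs on the same vertices are compared, we use the same trees for both, with a leaf for every edge of either graph. This preserves the inclusions in Theorems 2 and 3.

*Proof of Theorem 2:* The upper bound is Theorem 1. For hardness, we use the following form of reachability: given $\mathcal T\subseteq\{-1,0,1\}^d$, can the unit vector $e_1$ be taken to $0$ by adding vectors of $\mathcal T$ while staying in $\mathbb N^d$?

VASS reachability reduces to this in elementary time. Make the initial and final counters zero, and split transitions into unit steps that change the control state. Then give each control state its own coordinate, and add a vector that removes the token from the final state.

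Associate the vector $e_1$ with $\iota$, and put $\mathcal T^+=\mathcal T\cup\{\iota\}$ and $I=\mathcal T^+\cup\{1,\dots,d\}$. For $X\subseteq I$ with indicator variables $x_v$, define
$$\Delta(X)=\sum_{\substack{\{t,t'\}\subseteq\mathcal T^+\\ t\ne t'}}x_tx_{t'}+\sum_{p=1}^d\Big(x_p-\sum_{t\in\mathcal T^+:\,t_p=-1}x_t\Big)^2,$$
$$\nu_p(X)=\sum_{t\in\mathcal T^+:\,t_p=1}x_t-x_p,\qquad W(X)=\Delta(X)+\sum_{p=1}^d\nu_p(X)-x_\iota .$$
We have $\Delta(X)\ge0$. Equality holds exactly when $X$ is empty or $X=\{t\}\cup\{p:t_p=-1\}$ for one $t\in\mathcal T^+$. In the latter case, $\nu(X)$ is the vector of $t$.

The function $W$ is an integer quadratic polynomial without constant term. Let $J$ range over the subsets of $I$ with one or two elements. Using $x_v^2=x_v$ and $x_vx_{v'}=x_v+x_{v'}-\max(x_v,x_{v'})$, we can compute positive integers $m_1(J),m_2(J)$ such that
$$W=N_2-N_1,\qquad\text{where }N_l(X)=\sum_{J:\,J\cap X\ne\emptyset}m_l(J).$$

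The graph has the vertices of $I$, a vertex $z_J$ for each $J$, and a vertex $y$. Its edges are:

- $c$-edges $\iota\to t$ and $t\to t$ for $t\in\mathcal T$;
- $c$-edges $t\to p$ for $t\in\mathcal T^+$ with $t_p=1$;
- $r_0$-edges $v\to z_J$ for $v\in J$;
- $m_l(J)$ parallel $b_l$-edges $z_J\to y$ for $l=1,2$.

In $G_l$, the $c$-edges and the $b_l$-edges are controllable, and all other edges are uncontrollable.

We claim that the members of $\mathrm{SF}(G_l)$ are exactly the sets whose first level has height $1$ and whose levels have the form
$$X_i\cup\{z_J:J\cap X_i\ne\emptyset\}\cup\{y\},\qquad X_i\subseteq I,$$
where $\iota\in X_i$ exactly when $i=1$, and where, for every $i$,
$$M_i:=\sum_{j\le i}\nu(X_j)\ge0,\tag{2}$$
$$\#\{j\le i:X_j=\emptyset\}\le\sum_{j\le i}N_l(X_j).\tag{3}$$

The uncontrollable edges force the form of the levels. Inequalities (2) and (3) say that there are enough distinct pairs for the occurrences of each $p$ and for the levels $\{y\}$. So they are necessary by Lemma 1. Conversely, they allow these pairs to be assigned in order. Give each occurrence of $t\in\mathcal T$ its preceding occurrence as parent, or $\iota$ if there is none. Give the remaining states parents along uncontrollable edges. The only cycles of the graph are the loops at the vertices $t$, and these are used between different levels. The parent map is thus acyclic, which proves the claim.

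Only (3) depends on $l$, and
$$\sum_{j\le i}\big(N_2(X_j)-N_1(X_j)\big)=\sum_{j\le i}\Delta(X_j)+\sum_{p=1}^dM_i(p)-1.\tag{4}$$
If some set lies in $\mathrm{SF}(G_1)\setminus\mathrm{SF}(G_2)$, then (4) is negative for some $i$. By (2), this forces $M_i=0$ and $\Delta(X_j)=0$ for all $j\le i$. Hence $M_1=e_1$, and $M_1,\dots,M_i$ is a run to $0$ once the steps with $X_j=\emptyset$ are deleted.

Conversely, a run from $e_1$ to $0$ gives nonempty sets $X_1,\dots,X_i$ that satisfy (2) and make (4) equal to $-1$. Append $\sum_{j\le i}N_1(X_j)$ levels $\{y\}$. The result satisfies (3) for $l=1$ but not for $l=2$. Thus the inclusion fails exactly when $0$ is reachable. ∎

*Proof of Lemma 5:* It is undecidable whether an integer polynomial $\Pi$ in $l$ variables has a zero in $\mathbb N^l$ [18]. We may assume that $l\ge2$ and $\Pi(0)\ne0$. Put $\psi=\Pi^2-1$, and for $\mathbf m\in\mathbb N^l$ let
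$$\psi'(\mathbf m)=\sum_{\mathbf e\in\{0,1\}^l,\ \mathbf e\le\mathbf m}(-1)^{|\mathbf e|}\psi(\mathbf m-\mathbf e).$$
Then $\sum_{\mathbf m\le\mathbf n}\psi'(\mathbf m)=\psi(\mathbf n)$. On the vectors with any given support, $\psi'$ is an integer polynomial. We can therefore compute a positive integer $\kappa$ such that
$$\sum_{\mathbf m\in\{0,\dots,j\}^l}|\psi'(\mathbf m)|\le\kappa^j\qquad\text{for all }j\ge1.$$

Let $\Sigma=\{a_1,b_1,\dots,a_l,b_l\}$, and call a word *sorted* if its subscripts do not decrease. Define
$$\omega(\pi)=\begin{cases}\psi'(\mathbf m),&\text{if }\pi=(a_1b_1)^{m_1}\cdots(a_lb_l)^{m_l},\\ \kappa^{|\pi|},&\text{if }\pi\text{ is not sorted},\\ 0,&\text{otherwise.}\end{cases}$$
This function is an integer linear combination of products of three kinds of factors: indicators of regular languages, letter counts, and $\kappa^{|\pi|}$. Each factor has a matrix representation over $\mathbb N$. Take Kronecker products and direct sums, placing the integer coefficients in the initial vector. This gives $\omega(\pi)=\alpha B_\pi\varphi$ with $B_a$ and $\varphi$ nonnegative. Moreover, $\varphi\ne0$ and $\alpha\varphi=\psi(0)\ge0$.

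If $w$ is sorted, so are its subsequences. Then $\Phi(w)=\psi(\mathbf n)$, where $n_i$ is the largest $j$ such that $(a_ib_i)^j$ is a subsequence of $w$. Every $\mathbf n\in\mathbb N^l$ occurs in this way.

If $w$ is not sorted, collapse its runs of equal letters, and let $j$ be the resulting length. The resulting word is unsorted and is a longest member of $\mathrm{Red}(w)$. Its contribution $\kappa^j$ is at least the total magnitude of the negative contributions, so $\Phi(w)\ge0$.

Hence $\Phi$ takes a negative value exactly when $\Pi$ has a zero in $\mathbb N^l$. ∎

*Proof of Theorem 3:* Take an instance of Lemma 5, and let $\mathbf 1$ be the row vector of ones. Choose first $L\ge2$ and then $K\ge2$ so large that the integer vectors
$$\beta_a=(L-1)\mathbf 1+\alpha B_a,\qquad \gamma_a=K(L-1)\mathbf 1-L\mathbf 1B_a$$
are nonnegative for all $a\in\Sigma$. Put $M=L\mathbf 1\varphi$.

Both graphs have the vertices $\iota$, $y$, $a$, and $(a,j)$, for $a\in\Sigma$ and $1\le j\le d$. Both have one uncontrollable edge $a\to(a,j)$ for each $a$ and $j$. The table gives the numbers of controllable edges, where $b\ne a$.

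| Edge | In $G_1$ | In $G_2$ |
|---|---|---|
| $\iota\to a$ | $1$ | $1$ |
| $b\to a$ | $K$ | $K$ |
| $a\to y$ | $M$ | $0$ |
| $\iota\to(a,j)$ | $0$ | $\beta_a(j)$ |
| $b\to(a,j)$ | $0$ | $\gamma_a(j)$ |
| $(b,j')\to(a,j)$ | $0$ | $B_a(j',j)$ |
| $(a,j)\to y$ | $0$ | $\varphi(j)$ |
| $\iota\to y$ | $0$ | $\alpha\varphi$ |

By Lemma 1, an admissible set is realized by event feedback exactly when it has a *covering placement*. A placement assigns each walk in a finite prefix-closed set of walks from $\iota$ to a level containing its endpoint. The empty walk lies at level $1$. A controllable extension lies no earlier than its predecessor, and an uncontrollable extension lies at the same level. The placement is covering if every state receives a walk.

The walks ending in $\Sigma\cup\{\iota\}$ are the same in both graphs. We call a placement of such walks a *skeleton*.

*Counting.* Let $P\in\mathrm{EF}(G_1)$. A level of $P$ contains $(a,j)$ exactly when it contains $a$. Let $i^*$ be the first level containing two letters of $\Sigma$, or $\infty$ if there is none. For $i<i^*$, let $w_i\in\Sigma^*$ list the letters in levels $1,\dots,i$.

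Fix a skeleton, and let $x_a(i)$ count its walks ending at $a$ in these levels. If level $i<i^*$ contains $a$, then
$$\delta_i:=1+K\sum_{b\ne a}x_b(i-1)-x_a(i)\ge0.$$

We *saturate* the skeleton in $G_2$ as follows. At each level $i<i^*$ containing a letter $a$, place every unplaced walk to a vertex $(a,j)$ whose predecessor is placed at a level $\le i$. Let the row vector $\eta_a(i)$ count the walks to the vertices $(a,j)$ placed up to level $i$. If level $i$ contains $a$, then
$$\eta_a(i)=x_a(i)\mathbf 1+\beta_a+\sum_{b\ne a}\big(x_b(i-1)\gamma_a+\eta_b(i-1)B_a\big).$$
For $\zeta_a(i)=\eta_a(i)-Lx_a(i)\mathbf 1$, this becomes
$$\zeta_a(i)=\Big(\alpha+\sum_{b\ne a}\zeta_b(i-1)\Big)B_a+(L-1)\delta_i\mathbf 1.\tag{5}$$
The vector $\zeta_a$ is initially zero and does not change at levels without $a$.

The sum of $\alpha B_\pi$ over the words $\pi\in\mathrm{Red}(w_i)$ ending in $a$ satisfies the same recurrence without the last term of (5). Since the matrices $B_a$ are nonnegative, $\zeta_a(i)$ is at least this sum in every coordinate.

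Let $Y_l(i)$ count the walks to $y$ in $G_l$ whose predecessors are placed up to level $i$, using the skeleton in $G_1$ and its saturation in $G_2$. Then $Y_1(i)=M\sum_ax_a(i)$, and
$$Y_2(i)=\alpha\varphi+\sum_a\eta_a(i)\varphi\ \ge\ Y_1(i)+\Phi(w_i).\tag{6}$$
Equality holds if all the numbers $\delta_j$ vanish.

*Suppose that $\Phi\ge0$ everywhere.* Take the skeleton of a covering placement of $P$ in $G_1$, and saturate it in $G_2$. For $i<i^*$, the vertex $y$ occurs at most $Y_1(i)\le Y_2(i)$ times up to level $i$. Its occurrences can therefore be covered in order. This covers all levels before $i^*$.

If $i^*$ is finite, discard the nonempty skeleton walks from level $i^*$ onwards, except for one shortest such walk at level $i^*$. Extend that walk within its level, alternating between two of its letters as often as needed, and place all uncontrollable extensions. Since $K\ge2$ and $\varphi\ne0$, this makes arbitrarily many unplaced walks available to every letter and to $y$. These walks and their uncontrollable extensions cover all remaining states. Hence $P\in\mathrm{EF}(G_2)$.

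*Suppose that $\Phi(w)<0$ for some $w$.* Collapsing runs does not change $\mathrm{Red}(w)$, so we may assume that $w$ is reduced. Form the level $\{\iota\}$, followed by one level $\{a,(a,1),\dots,(a,d)\}$ for each successive letter $a$ of $w$.

Place every skeleton walk that can be placed at the earliest possible level. Then all $\delta_i$ vanish. Every letter is covered, because a walk spelling a prefix of $w$ is placed at the last level of that prefix. Let $Y$ be the final value of $Y_1$, and append $Y$ levels $\{y\}$. The resulting set $P$ belongs to $\mathrm{EF}(G_1)$.

Now consider any placement for $P$ in $G_2$. By induction on length, each of its walks not ending at $y$ also belongs to the saturation of the earliest skeleton, at the same or an earlier level. By the equality case of (6), it has at most $Y+\Phi(w)<Y$ walks to $y$. It is therefore not covering, and $P\notin\mathrm{EF}(G_2)$.

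Thus $\mathrm{EF}(G_1)\subseteq\mathrm{EF}(G_2)$ exactly when $\Phi\ge0$ everywhere. The tree construction, with one event for all controllable edges, gives plants of the stated form. ∎

## REFERENCES

[1] Y. Cao and M. Ying, "Supervisory control of fuzzy discrete event systems," *IEEE Trans. Syst., Man, Cybern. B*, vol. 35, no. 2, pp. 366–371, 2005.

[2] Y. Cao, M. Ying, and G. Chen, "State-based control of fuzzy discrete-event systems," *IEEE Trans. Syst., Man, Cybern. B*, vol. 37, no. 2, pp. 410–424, 2007. arXiv:cs/0509099.

[3] W. Czerwiński and P. Hofman, "Language inclusion for boundedly-ambiguous vector addition systems is decidable," in *Proc. CONCUR*, 2022. arXiv:2202.08033.

[4] W. Czerwiński and Ł. Orlikowski, "Reachability in vector addition systems is Ackermann-complete," in *Proc. FOCS*, 2021. arXiv:2104.13866.

[5] P. Hall, "On representatives of subsets," *J. London Math. Soc.*, vol. 10, pp. 26–30, 1935.

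[6] P. Hofman, R. Mayr, and P. Totzke, "Decidability of weak simulation on one-counter nets," in *Proc. LICS*, 2013.

[7] J. Leroux, "The reachability problem for Petri nets is not primitive recursive," in *Proc. FOCS*, 2021.

[8] J. Leroux and S. Schmitz, "Reachability in vector addition systems is primitive-recursive in fixed dimension," in *Proc. LICS*, 2019. arXiv:1903.08575.

[9] F. Lin and H. Ying, "Modeling and control of fuzzy discrete event systems," *IEEE Trans. Syst., Man, Cybern. B*, vol. 32, no. 4, pp. 408–415, 2002.

[10] F. Lin and H. Ying, "State-feedback control of fuzzy discrete-event systems," *IEEE Trans. Syst., Man, Cybern. B*, vol. 40, no. 3, pp. 951–956, 2010.

[11] T. Murata, "Petri nets: Properties, analysis and applications," *Proc. IEEE*, vol. 77, no. 4, pp. 541–580, 1989.

[12] D. Qiu, "Supervisory control of fuzzy discrete event systems: A formal approach," *IEEE Trans. Syst., Man, Cybern. B*, vol. 35, no. 1, pp. 72–88, 2005.

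[13] P. J. Ramadge and W. M. Wonham, "Supervisory control of a class of discrete event processes," *SIAM J. Control Optim.*, vol. 25, no. 1, pp. 206–230, 1987.

[14] P. J. Ramadge and W. M. Wonham, "Modular feedback logic for discrete event systems," *SIAM J. Control Optim.*, vol. 25, no. 5, pp. 1202–1218, 1987.

[15] A. Salomaa and M. Soittola, *Automata-Theoretic Aspects of Formal Power Series*. Springer, 1978.

[16] S. Schmitz, "Complexity hierarchies beyond elementary," *ACM Trans. Comput. Theory*, vol. 8, no. 1, 2016.

[17] S. Seki, "Absoluteness of subword inequality is undecidable," *Theoret. Comput. Sci.*, vol. 418, pp. 116–120, 2012. arXiv:1108.2758.

[18] Yu. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, 1993.
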